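# Continuous Time Influence Maximization: The 1 − 1/e Guarantee Against Adaptive Seeding Under a Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who starts a diffusion and faces a deadline can hold back some source nodes, watch the spread, and use them where it falls behind. The $1-1/e$ guarantee of Gomez-Rodriguez and Schölkopf does not account for this option, since it compares only with the best source set fixed at time zero. We prove that the same constant is attainable against the best adaptive policy. For every fixed $\varepsilon>0$, we give a randomized polynomial time policy that never uses more than $k$ sources and reaches a fraction $1-1/e-\varepsilon$ of the adaptive optimum. This holds for every directed network, all transmission rates and every deadline. We also compute a single fixed set that keeps the original guarantee and reaches half of the adaptive optimum, up to $\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the constant $1-1/e$ is optimal for policies, and no efficient algorithm that outputs a fixed set can guarantee even $0.61$.

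## 1. Introduction

Campaigns in marketing and public health usually have both a budget and a deadline. Gomez-Rodriguez and Schölkopf (2012) model them on a directed network in which each edge transmits after an exponential delay with its own rate. They prove that the expected number $\sigma(A;T)$ of nodes infected by time $T$ is submodular in the source set $A$. The greedy algorithm therefore attains a fraction $1-1/e$ of
$$\mathrm{OPT}=\max_{|A|\le k}\sigma(A;T).$$

This constant cannot be raised in polynomial time unless P = NP (Feige, 1998). In this paper, we raise the benchmark instead. Let $\mathrm{ADP}$ be the best expected spread of a policy that observes the diffusion and places its $k$ sources wherever and whenever it likes. Such a policy faces a tradeoff: waiting reveals where sources are needed, but leaves them less time to act. We show how to reach $(1-1/e-\varepsilon)\mathrm{ADP}$ efficiently.

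We relax the problem to a concave program over fractional policies, and solve it by repeating two steps. The first shrinks the current policy slightly. The second runs forward in time and adds mass wherever simulated futures show that it helps. The number of repetitions depends only on $\varepsilon$, so the simulations are nested to constant depth.

**Related work.** The submodular approach goes back to Kempe, Kleinberg and Tardos (2003). The exact evaluation used by Gomez-Rodriguez and Schölkopf can take exponential time, and later work replaced it with sampling (Du et al., 2013; Tang, Shi and Xiao, 2015, building on Borgs et al., 2014). For independent cascades, Seddighin (2026) and Zhang (2026) obtain nearly linear time for every budget. All these guarantees are relative to the best fixed set.

Golovin and Krause (2011) attain $1-1/e$ against adaptive policies when each cascade may finish before the next source is chosen. A deadline destroys the adaptive submodularity on which their proof rests (Vaswani and Lakshmanan, 2016). The closest problem to ours is the discrete time deadline problem of Tong et al. (2020), who note that $1-1/e$ holds in special cases, such as one round or unlimited time. Peng and Chen (2019) obtain a constant ratio under a different, myopic, form of feedback. For independent cascades with full feedback, the adaptive optimum can be about $2.618$ times the fixed optimum (de Azevedo and Hennebelle, 2026). We know of no earlier constant ratio against $\mathrm{ADP}$ in continuous time.

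We borrow several tools. The Poisson clock representation is due to Harris (1978), and the concave objective is that of Dughmi, Roughgarden and Yan (2011). Comparing a policy with Poisson sampling from its marginals follows Asadpour and Nazerzadeh (2016), and our factor $1/2$ arises as in prophet inequalities. The shrinking step is in the spirit of the Frank–Wolfe method. Nested simulation of depth independent of the horizon was used for optimal stopping by Goldberg and Chen (2018), and with gradient methods for online packing by Cetin, Chen and Goldberg (2025).

Our main contribution is Theorem 5, which gives the optimal ratio against $\mathrm{ADP}$. Theorem 3 strengthens the guarantee for fixed sets. Theorem 10 shows that no efficient method that outputs a fixed set can match Theorem 5, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2. Problem formulation

This section recalls the diffusion model and then defines policies.

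**Pairwise transmission times.** Let $G=(V,E)$ be a directed network with $n$ nodes. Each edge $e=(u,v)$ has a rate $\alpha_e>0$. Once $u$ is infected, it transmits along $e$ after an independent exponential delay of rate $\alpha_e$. A node becomes infected when it first receives a transmission or is made a source, and it stays infected.

**Adaptive diffusion process.** Fix a deadline $T$ and a budget $1\le k\le n$. A *policy* observes the infection times as they occur and may use private randomness. At any time in $[0,T]$ it may make nodes sources, up to a total of $k$ in every run. Its influence is the expected number of nodes infected by time $T$.

**Adaptive influence maximization problem.** Let $\mathrm{ADP}=\mathrm{ADP}(T)$ be the supremum of the influence over all policies. It is nondecreasing in $T$, and
$$k\le \mathrm{OPT}\le \mathrm{ADP}\le n .$$
We seek an efficient policy with influence close to $\mathrm{ADP}$. Running time means the total computation in one run. Real arithmetic, exponentials, logarithms and uniform random numbers have unit cost, and computation consumes no diffusion time.

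## 3. Proposed algorithm

We first write the influence of a policy as a coverage function and estimate $\mathrm{ADP}$ within a constant factor. We then recall why $1-1/e$ is a barrier, and construct a policy that reaches it.

**Evaluating the influence.** Give each edge $e$ an independent Poisson clock of rate $\alpha_e$. When the clock of $(u,v)$ rings and $u$ is infected, $v$ becomes infected. By memorylessness, this generates the diffusion of Section 2. A *clock policy* is allowed to see all past rings, including those that infect nobody.

For an integer $N$, put $t_i=iT/N$, and call time $t_i$ *stage* $i$. Let $Z_i$ be the set of pairs $(u,v)$ joined by a path whose edges ring in order during $(t_{i-1},t_i]$. We include all pairs $(u,u)$. The relations $Z_1,\dots,Z_N$ are independent.

Let $R_i(v)$ be the set of nodes that reach $v$ through $Z_{i+1},\dots,Z_N$ in turn. Then
$$\{v\}=R_N(v)\subseteq\dots\subseteq R_0(v).$$
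If sources are placed only at stages, $v$ is infected by time $T$ exactly when, for some $i$, a node of $R_i(v)$ is made a source at stage $i$.

**Lemma 1.** *Every clock policy can be carried out by an ordinary policy with the same influence. Each $Z_i$ can be sampled, or maintained during such a run, in time polynomial in $n$, whatever the rates.*

*Proof.* Call an edge *live* if its tail is infected and its head is not. When $v$ is infected by a transmission, the policy records a ring on a live edge into $v$, chosen with probability proportional to its rate. On edges that are not live, it generates rings privately at their rates.

Given the past and the clock policy's own random variables, recorded rings on each edge $e$ have intensity $\alpha_e$, and no two coincide. By Watanabe's characterization (Brémaud, 1981), counting processes with constant intensities and no common jumps are independent Poisson processes. The recorded rings thus have the right law and are independent of those random variables. They also generate exactly the observed infections.

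To compute $Z_i$, maintain the reachability relation from time $t_{i-1}$ onward. A ring on $(u,v)$ changes it only if some node reaches $u$ but not $v$. It suffices to generate private rings on such edges, and the relation changes at most $n^2$ times. Sampling works in the same way, with all rings private. ∎

A *grid policy* places sources only at stages, and its choice at stage $i$ is a function of $Z_1,\dots,Z_i$.

**Lemma 2.** *For $N>k$, some grid policy has influence at least $(1-nk/N)\,\mathrm{ADP}$.*

*Proof.* Fix a policy and its private randomness. Let $\lambda_v(s)$ be the total rate of the live edges into $v$ just before time $s$. A history in which transmissions infect $v_1,\dots,v_l$ at times $s_1,\dots,s_l$ has density
$$\prod_{j=1}^{l}\lambda_{v_j}(s_j)\cdot\exp\Big(-\int_0^T\sum_v\lambda_v(s)\,ds\Big),\qquad l\le n .$$
Multiplying all rates by $c\le1$ multiplies this density by at least $c^n$. Scaling the rates is equivalent to scaling time, so $\mathrm{ADP}(cT)\ge c^n\mathrm{ADP}(T)$. Take $c=1-k/N$, for which $c^n\ge1-nk/N$.

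Now run any policy for deadline $cT$ on the clocks. Whenever it requests a source, pause its copy of the diffusion until the next stage, and place the source then. Hide from it the rings that occur during pauses. By the strong Markov property, the rings it sees are still Poisson. The real infected set contains the infected set of its copy, and the pauses last at most $kT/N$ in total. So we lose no influence and finish by time $T$.

Finally, the outcome of placing sources at stages depends only on those sources and on the $Z_i$. Any other information about the past is independent of the future relations. By backward induction, a grid policy is optimal among all policies that act at stages. ∎

We use the following *rounding rule* twice. Given a list of items with nonnegative masses, lay them end to end as intervals starting at $0$. For $l=1,2,\dots$, draw $\theta_l$ uniformly from $[l-1,l)$, independently. *Slot* $l$ selects the item containing $\theta_l$, if there is one. If a set of items has total mass $y$, of which $y_l$ lies in $[l-1,l)$, then
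$$\Pr(\text{no item of the set is selected})=\prod_l(1-y_l)\le e^{-y}.\tag{1}$$

**Theorem 3.** *On every network, $\mathrm{ADP}\le2\,\mathrm{OPT}$. Moreover, in time polynomial in $n$ and $1/\varepsilon$ one can compute a random set $A$ with $|A|\le k$ and*
$$\mathbb E\,\sigma(A;T)\ \ge\ \max\{(1-1/e)\,\mathrm{OPT},\ \mathrm{ADP}/2\}-\varepsilon .$$

*Proof.* For $x\in\mathbb R_{\ge0}^V$ with $\sum_u x_u\le k$, define the concave function
$$\Phi(x)=\mathbb E\sum_v\Big(1-\exp\big(-\textstyle\sum_{u\in R_0(v)}x_u\big)\Big),$$
and let $\Phi^*$ be its maximum. By (1), rounding $x$ gives at most $k$ sources with expected influence at least $\Phi(x)$. Evaluating $\Phi$ at the indicator of an optimal set then gives
$$(1-1/e)\mathrm{OPT}\le\Phi^*\le\mathrm{OPT}.$$

We claim that $\Phi^*\ge\mathrm{ADP}/2$. Take the policy of Lemma 2, and let $\bar x_{i,u}$ be the probability that it makes $u$ a source at stage $i$. Compare it with a process that makes $u$ a source at stage $i$ with probability $1-e^{-\bar x_{i,u}}$, independently of everything else.

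For $S\subseteq V$, let $a_i(S)$ and $b_i(S)$ be the probabilities that the infected set meets $S$ just after stage $i$, under the policy and under the comparison process respectively. Define $a_i^-(S)$ and $b_i^-(S)$ likewise, just before the sources of stage $i$ are placed. We show by induction that $b_i\ge a_i/2$.

Initially $a_0^-=b_0^-=0$. For $i\ge1$, the relation $Z_i$ is independent of both infected sets at stage $i-1$. Writing $Z_i^{-1}S$ for the set of nodes related to some node of $S$, we get
$$b_i^-(S)=\mathbb E\,b_{i-1}(Z_i^{-1}S)\ge\tfrac12\,\mathbb E\,a_{i-1}(Z_i^{-1}S)=\tfrac12a_i^-(S).$$
Now fix $S$ and let $y=\sum_{u\in S}\bar x_{i,u}$. Then
$$a_i\le\min\{1,\ a_i^-+y\},\qquad 1-b_i=(1-b_i^-)e^{-y}.$$
If $b_i\ge1/2$, we are done. Otherwise $b_i-b_i^-=(1-b_i)(e^y-1)\ge y/2$, which again gives $b_i\ge a_i/2$.

Put $x_u=\sum_i\bar x_{i,u}$. Since $R_i(v)\subseteq R_0(v)$,
$$\Phi(x)\ge\sum_v b_N(\{v\})\ge\tfrac12(1-nk/N)\,\mathrm{ADP}.$$
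Letting $N\to\infty$ proves the claim.

It remains to maximize $\Phi$. On a convex domain of diameter $d$, with unbiased gradient estimates of norm at most $b$, the average of $s$ steps of projected stochastic gradient ascent has expected error $O(db/\sqrt s)$ (Nemirovski et al., 2009). Here $d\le 2k$, and one sample of the sets $R_0(v)$ gives an estimate with $b\le n^{3/2}$. ∎

By Markov's inequality and sampling, we can also compute in polynomial time a number $\hat\Phi$ within $1/4$ of $\Phi^*$, with probability at least $1-\varepsilon$. Let $U$ be $2\hat\Phi+1/2$, clipped to $[k,3n]$. With that probability,
$$\mathrm{ADP}\le U\le3\,\mathrm{ADP}.\tag{2}$$

**Maximizing the influence.** The standard hardness reduction applies to policies as well.

**Proposition 4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time policy has influence at least $(1-1/e+\varepsilon)\mathrm{ADP}$ on all networks, for any fixed $\varepsilon>0$.*

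*Proof.* For every $\delta>0$, it is NP-hard to tell whether $k$ sets of a set system cover its universe $\mathcal U$, or every $k$ sets cover at most a fraction $1-1/e+\delta$ (Feige, 1998). Create a node for each set and $W\ge k/\delta$ nodes for each element. Join each set to the nodes of its elements, by edges that transmit before $T$ with probability at least $1-\delta$.

In the first case, $\mathrm{ADP}\ge(1-\delta)W|\mathcal U|$. In the second, no run infects more than $(1-1/e+2\delta)W|\mathcal U|$ nodes. For small $\delta$, simulating the policy separates the two cases. ∎

Our main theorem matches this bound.

**Theorem 5.** *For every $\varepsilon\in(0,1/4]$ there is a randomized policy that, on every network and for all $k$ and $T$, uses at most $k$ sources in every run and has influence at least*
$$(1-1/e-\varepsilon)\,\mathrm{ADP}.$$
*Its running time is $C_\varepsilon\, n^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}$, where $C_\varepsilon$ depends only on $\varepsilon$.*

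The proof takes three lemmas. Assume (2), and set
$$N=\Big\lceil\frac{nk}{\varepsilon}\Big\rceil,\qquad p=\Big\lceil\frac1\varepsilon\ln\frac1\varepsilon\Big\rceil,\qquad \gamma=\frac\varepsilon p,\qquad D=1+\Big\lceil\frac2\gamma\ln\frac1\varepsilon\Big\rceil .$$
Note that $p\ge2$, so $\gamma\le\varepsilon/2$.

At each stage we draw fresh private randomness. Let $\mathcal F_i$ consist of $Z_1,\dots,Z_i$ and the randomness drawn at stages $0,\dots,i$. A *plan* is a bounded array $x=(x_{i,u})$ of nonnegative random variables, with $x_{i,u}$ determined by $\mathcal F_i$. Define
$$|x|=\sum_{i,u}x_{i,u},\qquad y_v=\sum_i\sum_{u\in R_i(v)}x_{i,u},$$
$$g(x)=\sum_v(1-e^{-y_v})-U\,(|x|/k)^p .$$
Let $F(x)=\mathbb E\sum_v(1-e^{-y_v})$ and $P(x)=U\,\mathbb E(|x|/k)^p$. Our objective is
$$\Psi(x)=\mathbb E\,g(x)=F(x)-P(x).$$
For each outcome of the clocks, $g$ is concave, and its partial derivative
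$$\partial_{i,u}g(x)=\sum_{v:\,u\in R_i(v)}e^{-y_v}-\frac{Up}{k}\Big(\frac{|x|}{k}\Big)^{p-1}\tag{3}$$
is nonincreasing in every coordinate of $x$.

A plan may exceed the budget. The next lemma shows that the penalty pays for this.

**Lemma 6.** *Round a plan $x$ online, listing the pairs $(i,u)$ by increasing $i$, and place only the sources selected by the first $k$ slots. This policy has influence at least $\Psi(x)$. In particular, $F(x)\le\mathrm{ADP}+P(x)$.*

*Proof.* The rule is online because the intervals of stage $i$ are known at stage $i$. The $\theta_l$ are independent of the plan and the clocks. By (1), using all slots would therefore infect at least $F(x)$ nodes in expectation.

For $b\ge1$, consider the block of slots $bk+1,\dots,(b+1)k$. It selects nothing before the first stage at which the accumulated mass exceeds $bk$. Condition on the past at that stage. From then on, the block is a clock policy with at most $k$ sources and a deadline at most $T$. By Lemma 1, its sources reach at most $\mathrm{ADP}$ nodes in expectation.

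Discarding all these blocks thus costs at most
$$\mathrm{ADP}\sum_{b\ge1}\Pr(|x|>bk)\le\mathrm{ADP}\cdot\mathbb E(|x|/k)^p\le P(x).$$
The first inequality holds because at most $z^p$ positive integers are smaller than $z$, for any $z\ge 0$. ∎

We next define the procedure **Refill**, which adds mass to a plan $z$ with $|z|\le(D-1)B$. Its parameters are
$$B=k\,n^{1/(p-1)},\qquad M=4p^2D^pn^2,\qquad L=\Big\lceil\frac{MB^2}{\gamma\varepsilon}\Big\rceil,\qquad \eta=\frac BL,$$
$$J=n(N+1)(L+1),\qquad Q=\Big\lceil\Big(\frac{2JM}{\gamma\varepsilon}\Big)^2\Big\rceil .$$
We have $\eta\le1$. By (3), $M$ bounds the absolute values of the first and second partial derivatives of $g$ when $|x|\le DB$.

> **Refill$(z)$.** Start with $w=0$. At stage $i$, take the nodes $u$ in turn and perform $L+1$ *trials* for each. A trial has three steps.
>
> 1. Keep the past fixed and draw $Q$ independent futures. A future consists of $Z_{i+1},\dots,Z_N$ and the private randomness that $z$ uses after stage $i$.
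> 2. On each future, run $z$ to the end and evaluate $\partial_{i,u}g(z+w)$, holding $w$ at its current value. Let $\hat d$ be the average.
> 3. If $\hat d>0$ and $|w|<B$, *accept* the trial and add $\eta$ to $w_{i,u}$.
>
> The output is the plan $z+w$.

Each trial uses fresh randomness, separate from that of $z$. At most $L$ trials are accepted in the whole run, so $|w|\le B$.

**Lemma 7.** *Let $x=\mathrm{Refill}(z)$. Then:*

*(a) $\Psi(x)\ge\Psi(z)-\gamma\varepsilon$;*

*(b) $\mathbb E\langle\nabla g(x),x'\rangle\le\gamma\varepsilon$ for every plan $x'$ with entries in $[0,1]$.*

*Proof.* For a trial $\tau$ of the pair $(i,u)$, let $w^\tau$ be the value of $w$ when the trial begins, and put
$$d_\tau=\mathbb E\big[\partial_{i,u}g(z+w^\tau)\mid\mathcal F_i\big].$$
Both $w^\tau$ and the conditional law of the future of $z$ and the clocks are determined before the trial. So $\hat d_\tau$ is the average of $Q$ conditionally independent samples with mean $d_\tau$, each bounded by $M$. There are $J$ trials, and hence
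$$\sum_\tau\mathbb E|\hat d_\tau-d_\tau|\le JM/\sqrt Q\le\gamma\varepsilon/2.\tag{4}$$

(a) An accepted trial changes $g$ by at least $\eta\,\partial_{i,u}g(z+w^\tau)-M\eta^2/2$. Acceptance is determined by $\mathcal F_i$, and it implies $d_\tau\ge-|\hat d_\tau-d_\tau|$. Summing over trials and taking expectations gives
$$\Psi(x)-\Psi(z)\ge-\eta\gamma\varepsilon/2-LM\eta^2/2\ge-\gamma\varepsilon .$$

(b) We have $x\ge z+w^\tau$ in every coordinate. By the monotonicity of (3),
$$\mathbb E[\partial_{i,u}g(x)\mid\mathcal F_i]\le d_\tau\quad\text{for every trial $\tau$ of $(i,u)$.}$$
At least one of these $L+1$ trials is rejected. If it is rejected because $\hat d_\tau\le0$, then $d_\tau\le|\hat d_\tau-d_\tau|$. If it is rejected because $|w^\tau|\ge B$, then (3) gives $d_\tau\le n-(Up/k)\,n\le0$.

So $\mathbb E[\partial_{i,u}g(x)\mid\mathcal F_i]$ is at most the sum of the errors of the trials of $(i,u)$. Multiply by $x'_{i,u}\in[0,1]$, which is determined by $\mathcal F_i$. Then sum over $(i,u)$, take expectations, and apply (4). ∎

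The algorithm alternates shrinking and refilling:
$$x^0=0,\qquad x^{j+1}=\mathrm{Refill}\big((1-\gamma)\,x^j\big)\qquad(0\le j<D).$$
By induction $|x^j|\le jB$, as Refill requires. After a refill, no coordinate profits noticeably from more mass. The next proof shows that, as a result, shrinking must help any plan that is still far from optimal.

**Lemma 8.** $\Psi(x^D)\ge(1-1/e-15\varepsilon)\,\mathrm{ADP}$.

*Proof.* Let $x^\circ$ be $1-\varepsilon$ times the indicator array of the sources of the grid policy in Lemma 2. Each node that this policy infects has $y_v\ge1-\varepsilon$, and so contributes at least $(1-\varepsilon)(1-1/e)$ to $g(x^\circ)$. Also $P(x^\circ)\le U(1-\varepsilon)^p\le3\varepsilon\,\mathrm{ADP}$. Therefore
$$\Psi(x^\circ)\ge(1-1/e-5\varepsilon)\,\mathrm{ADP}.\tag{5}$$

Let $\Gamma_j=\Psi(x^\circ)-\Psi(x^j)$. By Lemmas 6 and 7(a), $\Gamma_1\le2\,\mathrm{ADP}$. Fix $1\le j<D$. Write $x=x^j$, $F=F(x)$ and $P=P(x)$, and put
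$$S=\mathbb E\sum_v y_ve^{-y_v},\qquad \Delta=-\mathbb E\langle\nabla g(x),x\rangle=pP-S .$$
Concavity and Lemma 7(b) give
$$\Gamma_j\le\mathbb E\langle\nabla g(x),x^\circ-x\rangle\le\gamma\varepsilon+\Delta.\tag{6}$$

We now bound the effect of shrinking. For $y\ge0$, Taylor's theorem and $\gamma\le1/4$ give
$$1-e^{-(1-\gamma)y}\ge(1-e^{-y})-\gamma ye^{-y}-\tfrac12\gamma^2y^2e^{-3y/4}.$$
Moreover $\frac12y^2e^{-3y/4}\le1-e^{-y}$, because $ye^{-y/2}\le1-e^{-y}$ and $\frac y2e^{-y/4}\le1$. For the penalty, $(1-\gamma)^p\le1-\gamma p+\gamma^2p^2/2$. Since $\gamma p=\varepsilon$, these bounds yield
$$\Psi((1-\gamma)x)-\Psi(x)\ge\gamma\Big(\Delta-\gamma F-\frac\varepsilon2\,pP\Big).\tag{7}$$

By Lemma 6, $S\le F\le\mathrm{ADP}+P$, so $(p-1)P\le\Delta+\mathrm{ADP}$. As $p\ge2$, it follows that
$$pP\le2(\Delta+\mathrm{ADP}),\qquad F\le\Delta+2\,\mathrm{ADP}.$$
Put $\kappa=1-\gamma-\varepsilon\in[1/2,1]$. The right side of (7) is then at least $\gamma(\kappa\Delta-2\varepsilon\,\mathrm{ADP})$. Combining this with (6), Lemma 7(a) and $\mathrm{ADP}\ge1$, we obtain
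$$\Gamma_{j+1}\le(1-\gamma\kappa)\,\Gamma_j+4\gamma\varepsilon\,\mathrm{ADP}.$$
Consequently
$$\Gamma_D\le\big(2e^{-\gamma(D-1)/2}+8\varepsilon\big)\mathrm{ADP}\le10\varepsilon\,\mathrm{ADP},$$
and (5) completes the proof. ∎

*Proof of Theorem 5.* The policy first computes $U$. During the diffusion it maintains the relations $Z_i$ as in Lemma 1. At stage $i$ it computes the stage $i$ entries of $x^1,\dots,x^D$, in this order, and rounds $x^D$ as in Lemma 6.

It never uses more than $k$ sources. Since (2) holds with probability at least $1-\varepsilon$, Lemmas 6 and 8 show that its influence is at least $(1-1/e-16\varepsilon)\mathrm{ADP}$.

Plans are evaluated only along the real history and the simulated ones. Let $K_j$ bound the time needed to compute $x^j$ along one complete history. Refill makes $JQ$ simulations of the preceding plan, so
$$K_{j+1}\le(JQ+1)\big(K_j+(nN)^{O(1)}\big).$$
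Since $B\le n^2$, each of $N$, $J$ and $Q$ is at most a function of $\varepsilon$ times $n^{O(1)}$, with an absolute exponent. Hence $K_D\le C_\varepsilon n^{O(D)}$, where $D=O(\varepsilon^{-2}\log^2(1/\varepsilon))$. Replacing $\varepsilon$ by $\varepsilon/16$ finishes the proof. ∎

**Other transmission laws.** The method extends to delays with memory, including the Rayleigh laws used in epidemiology.

**Theorem 9.** *Suppose the edge delays are independent, and each has a nondecreasing hazard rate $h_e\le\Lambda$ on $[0,T]$ that can be evaluated in unit time. Then the guarantee of Theorem 5 holds, in expected time polynomial in $n$ and $\Lambda T$ for each fixed $\varepsilon$.*

*Proof.* Give each edge a unit intensity Poisson process of rings $(s,m)\in[0,T]\times[0,\Lambda]$. If its tail is infected at time $a$, the edge transmits at the first ring with $s>a$ and $m\le h_e(s-a)$. This produces the correct hazard rates.

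The transmission time is nondecreasing in $a$. So the set infected by several sources is the union of the sets that each would infect alone. Let $Z_i$ now be the list of rings in $(t_{i-1},t_i]$. Let $R_i(v)$ be the set of nodes that, as the only source and placed at stage $i$, infect $v$ by time $T$. It depends only on $Z_{i+1},\dots,Z_N$.

An ordinary policy can record the rings as in Lemma 1. It attributes each infection to a live edge in proportion to the current hazards, and gives the ring a uniform mark below that edge's hazard. It generates all other rings privately.

To replace Lemma 2, compute the decisions of a near optimal policy from the clocks, but postpone each source from its time $a$ to the next stage $a'$. On an outgoing edge $e$, the region of rings that become unusable has area $\int_{T-a'}^{T-a}h_e\le\Lambda T/N$. These rings are independent of the past at time $a$. The expected loss is therefore at most $n\cdot kn\Lambda T/N$, which is at most $\varepsilon/2$ for $N=\lceil2n^3(1+\Lambda T)/\varepsilon\rceil$. Fixing the private randomness gives a grid policy with influence at least $(1-\varepsilon)\mathrm{ADP}$.

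Lemmas 6–8 now apply unchanged. One of the values $U=k,2k,4k,\dots$ up to $2n$ satisfies (2). We try each, and choose among the resulting policies by simulation, with an additional loss of $O(\varepsilon)\mathrm{ADP}$. ∎

## 4. Comparison with fixed source sets

We now show that $\mathrm{ADP}$ is a strictly stronger benchmark than $\mathrm{OPT}$, and that an efficient algorithm needs adaptivity to achieve the ratio in Theorem 5.

**Theorem 10.** *For exponential delays:*

*(a) There are networks on which $\mathrm{OPT}\le(1-1/e+\varepsilon)\mathrm{ADP}$, for every $\varepsilon>0$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm always outputs a set $A$ with $|A|\le k$ and $\mathbb E\,\sigma(A;T)\ge0.61\,\mathrm{ADP}$.*

We use a result of Feige, Lovász and Tetali (2004). For every $\delta>0$, given a set system on a universe $\mathcal U$ and an integer $t$, it is NP-hard to distinguish the following cases.

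- **Yes:** some $t$ sets cover $\mathcal U$.
- **No:** for every $l\le5t$, any $l$ sets cover at most a fraction $1-(1-1/t)^l+\delta$ of $\mathcal U$.

We may assume that every element lies in some set and that $t$ exceeds any given constant.

*Proof.* One construction, with a parameter $H$, gives both parts. For (b), take $H=1/2$ and $\mu=\lceil2et\rceil$. For (a), take $H=0$, $t=0$, no set system, and a large integer $\mu$. Fix a small $\delta$ with $1/\delta$ an integer. Below, $o(1)$ refers to $\mu\to\infty$, and the constants in $O(\delta)$ are absolute.

*The network.* Put
$$r=s=\delta^{-2},\qquad \tau_j=\delta^{\,r+1-j}\quad(0\le j\le r),$$
$$T=1+\delta\tau_0,\qquad k=t+\lceil(e^{-H}+5\delta)\mu\rceil .$$
The network has the following parts.

- There are $\nu=\mu/\delta$ *targets*. Each has $W$ private leaves, attached by edges of rate $1/(\delta^2\tau_0)$.
- Each target $c$ has a *gate* $(c,j)$ for each $0\le j\le r$. The gate is joined to $c$ by a private path of equal-rate edges, with mean total delay $1-(1+\delta/2)\tau_j$.
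- For each $1\le j\le r$ and each set $Y$ of $s$ targets, a *probe* node has an edge of rate $\delta/\tau_j$ to each gate $(c,j)$ with $c\in Y$.
- In part (b), each set has a node, with edges of rate $|\mathcal U|/(\delta^2\tau_0)$ to nodes for its elements. Each element has an edge of rate $H/(|\mathcal U|\tau_0)$ to every gate $(c,0)$.

Call a target *regular* if, for every $j$, its $j$th path has delay in $[1-(1+\delta)\tau_j,\ 1-\tau_j]$. By Chebyshev's inequality, a path length depending only on $\delta$ makes each target regular with probability at least $1-\delta$. Choose $W$ so that the number of non-leaf nodes is at most $\delta\nu W$. For fixed $\delta$, the network has polynomial size.

*An adaptive policy.* Consider part (a), or the Yes case of part (b). Call $c$ *served* once some gate $(c,j)$ has been infected by time $\tau_j$. A served regular target is infected by time $1$. Each leaf edge has delay at most $\delta\tau_0$ with probability at least $1-\delta$.

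In part (b), make the $t$ covering sets sources at time $0$. With probability at least $1-\delta$, all elements are infected by time $\delta\tau_0$; condition on this. In both parts, the law of large numbers shows that, with probability $1-o(1)$, the unserved fraction at time $\tau_0$ is at most $u_0+o(1)$, where $u_0=e^{-(1-\delta)H}$.

For $j=1,\dots,r$, at time $\tau_{j-1}$, split the unserved targets into groups of size $s$, ignoring a remainder smaller than $s$. Make the $j$th probe of each group a source, stopping if the budget runs out. Each probed target is served by time $\tau_j$ independently, with probability
$$q=1-e^{-\delta(1-\delta)}\ge\delta(1-2\delta).$$
The number of rounds is constant. So, ignoring the budget, with probability $1-o(1)$ the unserved fraction after each round $j$ is at most $u_0(1-q)^j+o(1)$. The number of probes used is then at most
$$\big(u_0/q+o(1)\big)\,\nu/s\le(e^{-H}+5\delta)\,\mu,$$
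so the budget suffices. Since $(1-q)^r\le\delta$, we conclude that
$$\mathrm{ADP}\ge(1-O(\delta))\,\nu W.\tag{8}$$

*Fixed sets.* Consider part (a), or the No case of part (b), and fix a set $A$ with $|A|\le k$. At most $k=O(\delta\nu)$ targets have a source among their gates, paths, leaves or themselves. Any other regular target is infected in time only if some gate $(c,j)$ is infected by time $(1+2\delta)\tau_j$.

Let $\phi$ be the fraction of elements that are in $A$ or belong to a set in $A$, with $\phi=0$ in part (a). Suppose $A$ contains $k'$ probes, of which $n_c$ point to gates of $c$. Some gate of such a target $c$ is infected in time with probability at most
$$1-\exp\big(-(1+2\delta)(H\phi+\delta n_c)\big).$$
The average of $\delta n_c$ over all targets is $\delta sk'/\nu=k'/\mu$. By Jensen's inequality,
$$\sigma(A;T)\le\big(1-e^{-(H\phi+k'/\mu)}+O(\delta)\big)\,\nu W.\tag{9}$$

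In part (a), $k'/\mu\le1+O(\delta)$, so (8) and (9) prove the claim.

In part (b), let $A$ contain $\beta t$ set or element nodes. We have $\beta\le k/t<5$. Replacing each element by a set that contains it shows that $\phi\le1-e^{-\beta}+O(\delta)$. Also $k'\le k-\beta t$ and $t/\mu=H/e+o(1)$. Therefore
$$H\phi+\frac{k'}\mu\le e^{-H}+H\Big(1-e^{-\beta}+\frac{1-\beta}{e}\Big)+O(\delta)\le e^{-H}+H\Big(1-\frac1e\Big)+O(\delta),$$
where the last step uses $e^{-\beta}\ge(2-\beta)/e$.

For $H=1/2$, the right side is less than $0.923+O(\delta)$. By (9), every fixed set in the No case has influence at most $(0.603+O(\delta))\nu W$. In the Yes case, the supposed algorithm would achieve $(0.61-O(\delta))\nu W$, by (8). For small $\delta$, repeated runs and simulation distinguish the two cases. ∎

## 5. Conclusions

The $1-1/e$ guarantee for continuous time influence maximization holds, up to an arbitrary $\varepsilon$, against policies that observe the diffusion and choose both where and when to place their sources. It needs no extra sources, no extra time and no assumption on the network. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this constant is optimal, and efficient algorithms that output a fixed set cannot reach it.

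The result is theoretical. The policy is randomized, and the exponent of its running time grows with $1/\varepsilon$; a running time polynomial in both $n$ and $1/\varepsilon$ remains open. Two constants for fixed sets are also undetermined. The supremum of $\mathrm{ADP}/\mathrm{OPT}$ lies between $e/(e-1)$ and $2$, and the best efficient ratio against $\mathrm{ADP}$ lies between $1/2$ and $0.61$.
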